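\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\layer}[1]{\zz^n_{(#1)}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}{\frac{1}{|\Gamma|}\sum_{\gamma\in\Gamma}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\GL}{GL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Finiteness Theorem for Lattice-Free Orbit Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An integral vector is a \emph{core point} of a permutation group if the convex
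hull of its orbit has no integral points outside the orbit. Herr, Rehn and
Sch\"urmann proved that core points of a transitive group lie within bounded
distance of a proper invariant subspace, and hence that a $2$-homogeneous group
has finitely many core points up to translation. Their proof rests on John's
theorem and on a formula for the minimal ellipsoid around an orbit. We give a
short proof that needs only a separating hyperplane and the largest eigenvalue
of a symmetric matrix. By an independent argument we also prove the converse
they conjectured: all other transitive groups have infinitely many core points
up to translation.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let a transitive group $\Gamma\leq\Sym_n$ permute the coordinates of $\rr^n$.
Each $z\in\zz^n$ has an orbit polytope $\conv(\Gamma z)$, and $z$ is a
\emph{core point} if this polytope meets $\zz^n$ in its vertices only. The
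notion comes from integer optimization (see \cite{BHJ13,HRS13}), where the
search for an integral point in a $\Gamma$-invariant convex set can be confined
to core points. One therefore wants to know where core points lie and how many
there are.

The basic answer is due to Herr, Rehn and Sch\"urmann
\cite[Theorem~9, Corollary~10]{HRS15}. Every core point has a projection of
length at most $C(n)$ onto some non-zero invariant subspace orthogonal to the
all-ones vector~$\one$. For $2$-homogeneous groups this leaves finitely many
core points up to translation by~$\one$. Their proof decomposes $\rr^n$ into
irreducible subspaces, describes the minimal ellipsoid around $\conv(\Gamma z)$
by a theorem of Barvinok and Blekherman \cite[Theorem~2.2]{BB05}, and shrinks
this ellipsoid into the polytope by John's theorem~\cite{Joh48}. The result is
extended to integral matrix groups in~\cite{Reh13} and applied in~\cite{LS18}.

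Our main purpose is to prove it without ellipsoids and without a decomposition
into irreducible subspaces. We separate the orbit polytope from an integral
point near its barycenter, and read off the invariant subspace from the normal
vector of the separating hyperplane. Two known devices enter. Averaging a
rank-one form over the group and examining its trace and eigenspaces is done in
\cite[Lemma~2.1]{Bar02} and in the proof of \cite[Theorem~2.2]{BB05}. There the
form comes from the point, while ours comes from the normal vector. Adding a
constant to the coefficients of vectors with sum zero, so as to make them
non-negative, is familiar from proofs of John's theorem (cf.~\cite{Bal97}).

\bigskip

Section~\ref{sec:notation} fixes notation. In Section~\ref{sec:close} we prove
the bound, with $C(n)=(n-1)\sqrt n/2$, and in Section~\ref{sec:finite} we deduce
finiteness for $2$-homogeneous groups. This completes the new proof.

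Section~\ref{sec:infinite} is independent of Sections~\ref{sec:close}
and~\ref{sec:finite} and concerns the converse, which is
\cite[Conjecture~21]{HRS15}. In that paper the conjecture is treated for
imprimitive groups and for groups with an irrational invariant subspace, and it
is checked by computer up to degree~$127$. Ladisch and Sch\"urmann~\cite{LS18}
use units of orders to handle the irrational case again, as well as
representations that are not multiplicity-free. We give short proofs for the
two classes from~\cite{HRS15} and then settle the remaining groups, for which we
know of no earlier proof.

\section{Notation and core points}\label{sec:notation}

\subsection{Groups and subspaces}

Throughout, $n\geq2$ and $\Gamma\leq\Sym_n$ is transitive on
$[n]=\{1,\dots,n\}$. The group is \emph{$2$-homogeneous} if it is transitive on
the two-element subsets of $[n]$. It is \emph{imprimitive} if it preserves a
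partition of $[n]$ into blocks of some size $S$ with $1<S<n$, and
\emph{primitive} otherwise.

We use the standard inner product and the Euclidean norm. We write $\one_T$ for
the characteristic vector of $T\subseteq[n]$, and $x|_V$ for the orthogonal
projection of $x$ onto a subspace~$V$. If $V$ is \emph{invariant}, that is,
$\Gamma V=V$, then so is $V^\perp$, and the projection onto $V$ commutes
with~$\Gamma$. Transitivity gives
\begin{equation}\label{eq:barycenter}
  \avg\gamma x=\frac{\scp{x}{\one}}{n}\,\one\qquad\text{for all }x\in\rr^n.
\end{equation}

\subsection{Core points}

\begin{definition}[\cite{HRS13}]
A point $z\in\zz^n$ is a \emph{core point} of $\Gamma$ if
$\conv(\Gamma z)\cap\zz^n=\Gamma z$.
\end{definition}

Since $\Gamma z$ lies on a sphere, each of its points is a vertex of
$\conv(\Gamma z)$. For $k\in\zz$ let $H_k=\{x\in\rr^n:\scp{x}{\one}=k\}$. The
set $\layer{k}=H_k\cap\zz^n$ is the $k$-th \emph{layer}. Translation by $\one$
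maps the core points of layer $k$ bijectively to those of layer $k+n$, so we may
assume $0\leq k<n$ when convenient. For such $k$, a $0/1$-vector $u$ with $k$
ones satisfies
\begin{equation}\label{eq:rho}
  \norm{u|_{\one^\perp}}=\rho_k:=\sqrt{\frac{k(n-k)}{n}}\leq\frac{\sqrt n}{2}.
\end{equation}
We extend $\rho_k$ to all integers $k$ with period~$n$.

\section{A separating hyperplane yields an invariant subspace}\label{sec:close}

The following is \cite[Theorem~9]{HRS15}, with an explicit constant.

\begin{theorem}\label{thm:close}
Let $\Gamma\leq\Sym_n$ be transitive and let $z\in\layer{k}$ be a core point.
Then there is a non-zero invariant subspace $V\subseteq\one^\perp$ with
\[
  \norm{z|_V}\leq(n-1)\rho_k\leq\frac{(n-1)\sqrt n}{2}.
\]
\end{theorem}

\begin{proof}
Assume $0\leq k<n$ and let $u$ be a $0/1$-vector with $k$ ones. As $z$ is a core
point, $u$ is a vertex of $\conv(\Gamma z)$ or lies outside this polytope. In
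either case, separation within $H_k$ gives a unit vector $a\in\one^\perp$ with
$\scp{a}{x}\leq\scp{a}{u}$ for all $x\in\Gamma z$. By~\eqref{eq:rho},
\begin{equation}\label{eq:separate}
  \scp{\gamma a}{z}=\scp{a}{\gamma^{-1}z}\leq\scp{a}{u}\leq\rho_k
  \qquad\text{for all }\gamma\in\Gamma.
\end{equation}

The symmetric matrix
\[
  M=\avg(\gamma a)(\gamma a)^\top
\]
commutes with $\Gamma$, has trace $1$, and satisfies $M\one=0$. Hence its
largest eigenvalue $\mu$ is at least $1/(n-1)$, and the eigenspace $V$ of $\mu$
is a non-zero invariant subspace of~$\one^\perp$.

By~\eqref{eq:barycenter} we have $\sum_\gamma\gamma a=0$, and therefore
\[
  -Mz=\avg\bigl(\rho_k-\scp{\gamma a}{z}\bigr)\,\gamma a .
\]
The numbers in parentheses are non-negative by~\eqref{eq:separate}, and their
average is $\rho_k$, again because $\sum_\gamma\gamma a=0$. The $\gamma a$ are
unit vectors, so the triangle inequality gives $\norm{Mz}\leq\rho_k$. Thus
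\[
  \frac{\norm{z|_V}}{n-1}\leq\mu\,\norm{z|_V}=\norm{(Mz)|_V}\leq\rho_k.\qedhere
\]
\end{proof}

Passing to a subspace of $V$ does not lengthen the projection, so $V$ may also
be taken irreducible.

\begin{remark}
The same proof gives Rehn's extension~\cite{Reh13} to a non-trivial finite group
$\Gamma\leq\GL_n(\zz)$. Use a $\Gamma$-invariant inner product and replace
$\one^\perp$ by $E=\ker\sum_\gamma\gamma$. Let $\rho$ be the covering radius of
the lattice $E\cap\zz^n$ in~$E$. Choose $u\in z+(E\cap\zz^n)$ with
$\norm{u|_E}\leq\rho$, separate within $z+E$, and put
$Mx=\avg\scp{\gamma a}{x}\gamma a$. The result is a non-zero invariant subspace
$V\subseteq E$ with $\norm{z|_V}\leq\rho\dim E$.
\end{remark}

\section{$2$-homogeneous groups -- finitely many core points}\label{sec:finite}

For a $2$-homogeneous group the subspace in Theorem~\ref{thm:close} can only
be~$\one^\perp$. This is part of a lemma of Cameron \cite[Lemma~2]{Cam72}; we
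include the argument.

\begin{corollary}[{\cite[Corollary~10]{HRS15}}]\label{cor:finite}
If $\Gamma$ is $2$-homogeneous, it has finitely many core points up to
translation by~$\one$.
\end{corollary}

\begin{proof}
In a symmetric matrix commuting with $\Gamma$, all off-diagonal entries are
equal. If such a matrix also annihilates $\one$, it is a multiple of
$I-\frac1n\one\one^\top$. This applies to the projection onto the subspace $V$
of Theorem~\ref{thm:close}, so $V=\one^\perp$. Hence the core points of layer
$k$ satisfy $\norm{z-\frac kn\one}\leq(n-1)\rho_k$, and each of the layers
$0,\dots,n-1$ contains finitely many of them.
\end{proof}

\begin{remark}
For the corollary alone, even the hyperplane is unnecessary. Let
$z\in\layer{k}$ with $0\leq k<n$ and $x=z-\frac kn\one\neq0$, and let $u$ be as
in~\eqref{eq:rho}. The observation on symmetric matrices and a comparison of
traces give
\[
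  \avg(\gamma x)(\gamma x)^\top
  =\frac{\norm{x}^2}{n-1}\Bigl(I-\frac1n\one\one^\top\Bigr).
\]
Apply this matrix to $u$ and use~\eqref{eq:barycenter} to obtain
\[
  u=\avg\Bigl(1+(n-1)\frac{\scp{u}{\gamma x}}{\norm{x}^2}\Bigr)\gamma z .
\]
The coefficients have average $1$, and they are non-negative once
$\norm{x}\geq(n-1)\rho_k$. If also $\norm{x}>\rho_k$, then $u\notin\Gamma z$, so
$z$ is not a core point. For $n\geq3$ and $0<k<n$ this recovers the strict bound
$\norm{x}<(n-1)\rho_k$ for core points from \cite[Proposition~11]{HRS15}.
\end{remark}

\section{All other groups -- infinitely many core points}\label{sec:infinite}

Distinct points of one layer are not translates of each other along~$\one$.
Together with Corollary~\ref{cor:finite}, the next theorem therefore proves
\cite[Conjecture~21]{HRS15}.

\begin{theorem}\label{thm:converse}
If $\Gamma\leq\Sym_n$ is transitive but not $2$-homogeneous, then $\layer{1}$
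contains infinitely many core points.
\end{theorem}

A subspace is \emph{rational} if it has a basis in $\qq^n$; the projection onto
it is then a rational matrix. A non-zero subspace $V$ is \emph{irrational} if
$V\cap\qq^n=\{0\}$. After a preparatory lemma we treat three classes of groups,
and at the end we check that they cover all cases.

\subsection{Core points with short projections}

As in \cite[Section~5]{HRS15}, we will minimize the length of a projection over
a layer. The following form of \cite[Theorem~4]{HRS13} shows that only core
points need to be considered.

\begin{lemma}\label{lem:descent}
For each $z\in\layer{k}$ there is a core point $z'\in\layer{k}$ such that
$\norm{z'|_V}\leq\norm{z|_V}$ for all invariant subspaces~$V$.
\end{lemma}

\begin{proof}
Let $z'$ be an integral point of least norm in $\conv(\Gamma z)$. Then
$\conv(\Gamma z')\subseteq\conv(\Gamma z)$. Euclidean balls are strictly convex,
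so the points of $\conv(\Gamma z')$ outside $\Gamma z'$ are shorter than $z'$
and hence not integral. Thus $z'$ is a core point. Its projection $z'|_V$ is a
convex combination of the vectors $\gamma(z|_V)$, all of which have norm
$\norm{z|_V}$.
\end{proof}

\subsection{Imprimitive groups}

We use a variant of the points constructed in~\cite{HRS15} and check directly
that they are core points.

\begin{theorem}[{\cite[Theorem~28]{HRS15}}]\label{thm:imprimitive}
Suppose that $\Gamma$ preserves a partition into blocks of size $S$, where
$1<S<n$. Then each layer $\layer{k}$ with $S\nmid k$ contains infinitely many
core points.
\end{theorem}

\begin{proof}
Write $k=qS+l$ with $0<l<S$, and choose an $l$-element subset $T$ of a
block~$\Omega$. We claim that $z=\one_T+t\one_\Omega$ is a core point for every
$t\in\zz$.

Let $p$ be an integral convex combination, with positive coefficients, of some
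points of $\Gamma z$. Its coordinate sum is not divisible by $S$, so
$p_i-p_j\geq1$ for two indices $i,j$ in a common block~$\Omega'$. On the other
hand, $(\gamma z)_i-(\gamma z)_j\leq1$ for all $\gamma$, and equality requires
$\gamma\Omega=\Omega'$. So all points in the combination are vertices of the
cube $t\one_{\Omega'}+[0,1]^n$. Being integral, $p$ is also a vertex of this
cube, and hence equals one of them. This proves the claim.

For $m\in\zz$ and $t=q+mn/S$, the points $z-m\one$ are distinct core points in
layer~$k$.
\end{proof}

\subsection{Irrational subspaces}

Here we need Kronecker's approximation theorem in the following form (see
\cite[p.~80]{Sch98}). \emph{Let $G$ be a finitely generated subgroup of a
Euclidean space~$E$. If $v=0$ is the only vector of $E$ with $\scp{v}{g}\in\zz$
for all $g\in G$, then $G$ is dense in~$E$.}

\begin{theorem}[{\cite[Theorem~32]{HRS15}}]\label{thm:irrational}
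Suppose that $\Gamma$ has an irrational invariant subspace~$V$. Then each layer
$\layer{k}$ with $n\nmid k$ contains infinitely many core points.
\end{theorem}

\begin{proof}
Since $\one\notin V$, equation~\eqref{eq:barycenter} shows
$V\subseteq\one^\perp$. Let $U\subseteq\one^\perp$ be the smallest rational
subspace containing $V$, and put $E=U\cap V^\perp$. Then $U=V\oplus E$ and
$V^\perp=E\oplus U^\perp$.

The projection of the lattice $U\cap\zz^n$ onto $E$ is dense in~$E$. Indeed, let
$v\in E$ have integral inner products with all vectors of this lattice. The
lattice spans $U$, so $v$ is rational. Then $U\cap v^\perp$ is a rational
subspace containing $V$, which forces $v=0$. So Kronecker's theorem applies.

Now let $0<k<n$ and suppose that $\layer{k}$ has finitely many core points. By
Lemma~\ref{lem:descent}, some $z$ minimizes $\norm{z|_{V^\perp}}$ over
$\layer{k}$. Adding vectors of $U\cap\zz^n$ to $z$ changes neither the layer nor
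$z|_{U^\perp}$, and it can make $z|_E$ arbitrarily short. Hence $z|_E=0$. Then
$z|_V=z|_U$ is a rational vector of $V$, so it vanishes, and
\[
  \norm{z|_{V^\perp}}^2=\sum_{i}z_i^2\geq\sum_i z_i=k.
\]
But the differences of the $0/1$-vectors in $\layer{k}$ span $\one^\perp$. One
of these vectors $u$ thus has $u|_V\neq0$, and
$\norm{u|_{V^\perp}}^2<\norm{u}^2=k$ contradicts the choice of~$z$.
\end{proof}

\begin{remark}
The argument in~\cite{HRS15} minimizes $\norm{z|_V}$ instead. Its Lemmas~34
and~35 use that the complement of $V$ in $\one^\perp$ is irrational too, which
can fail. For the cyclic group of degree~$8$, the equations
$v_{j-1}+v_{j+1}=\sqrt2\,v_j$ (indices modulo~$8$) define an irrational
invariant subspace orthogonal to $e_1+e_5-\frac14\one$. The proof above needs no
assumption on the complement.
\end{remark}

\subsection{Primitive groups with rational subspaces}

The construction of \cite[Corollary~25]{HRS15} moves a core point with minimal
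projection along an integral direction fixed by the stabilizer of that
projection. The difficulty is to find such a direction. We try to obtain it from
the set on which the projection takes its largest value. If this fails, the same
set provides a different family of core points.

\begin{theorem}\label{thm:rational}
Let $\Gamma$ be primitive, and let $\one^\perp=V\oplus W$ be an orthogonal sum
of non-zero rational invariant subspaces. Then $\layer{1}$ contains infinitely
many core points.
\end{theorem}

\begin{proof}
If $x,x'\in\layer{1}$ had $x|_V=0$ and $x'|_W=0$, their inner product would be
$1/n$, which is not an integer. After exchanging $V$ and $W$ if necessary, we
may therefore assume that $x|_V\neq0$ for all $x\in\layer{1}$.

As $V$ is rational, the projection of $\zz^n$ onto $V$ is a lattice. So some
$z$ minimizes $\norm{z|_V}$ over $\layer{1}$, and by Lemma~\ref{lem:descent} we
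may take $z$ to be a core point. The vector $y=z|_V$ is non-zero and orthogonal
to $\one$. Hence
\[
  T=\{i\in[n]: y_i=\max\nolimits_j y_j\}
\]
is a non-empty proper subset of~$[n]$. Fix an integer $N>0$ such that
$Nx|_W\in\zz^n$ for all $x\in\zz^n$.

\smallskip
\emph{Case 1: $\one_T|_W\neq0$.}
Put $w=N\one_T|_W$. We show that $z+mw\in\layer{1}$ is a core point for every
$m\in\zz$. Let
\[
  p=\sum_{\gamma\in\Delta}\lambda_\gamma\,\gamma(z+mw)
\]
be an integral convex combination, where $\Delta\subseteq\Gamma$ and all
$\lambda_\gamma>0$. Then $p\in\layer{1}$, so
$p|_V=\sum_{\gamma\in\Delta}\lambda_\gamma\gamma y$ has norm at least
$\norm{y}$. By strict convexity, $\gamma y$ is the same for all
$\gamma\in\Delta$. So is the set $\gamma T$ on which $\gamma y$ is largest, and
so is the integral vector $w'=\gamma w=N\one_{\gamma T}|_W$. Thus
$p-mw'=\sum_{\gamma\in\Delta}\lambda_\gamma\gamma z$ is an integral point of
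$\conv(\Gamma z)$. As $z$ is a core point, it is a vertex, and so equals
$\gamma z$ for each $\gamma\in\Delta$. Hence $p=\gamma(z+mw)$.

\smallskip
\emph{Case 2: $\one_T|_W=0$.}
Put $w_i=Ne_i|_W$ for $i\in[n]$. These vectors form one orbit and span $W$, so
$w_1\neq0$. We show that $e_1+mw_1\in\layer{1}$ is a core point for every
$m\in\zz$. Let
\[
  p=\sum_{i=1}^n\lambda_i(e_i+mw_i)
\]
be an integral convex combination of its orbit. Each $\one_{\gamma T}$ is
orthogonal to $W$, so
\[
  \sum_{i\in\gamma T}\lambda_i=\scp{p}{\one_{\gamma T}}
\]
is an integer, and thus is $0$ or~$1$. Consequently all indices $i$ with
$\lambda_i>0$ lie in exactly the same sets $\gamma T$. Lying in the same sets
$\gamma T$ is a $\Gamma$-invariant equivalence relation on $[n]$, and it has
more than one class because $\emptyset\neq T\neq[n]$. By primitivity its classes
are singletons. Only one $\lambda_i$ is positive, so $p$ belongs to the orbit.
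\end{proof}

It remains to combine the three results.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Theorem~\ref{thm:imprimitive} we may assume that $\Gamma$ is primitive. Take
an orbit of two-element subsets as the edge set of a graph on $[n]$. Its
adjacency matrix $A$ is symmetric and commutes with~$\Gamma$. The graph is
regular, so $A$ preserves $\rr\one$ and $\one^\perp$. Since $\Gamma$ is not
$2$-homogeneous, both $0$ and $1$ occur as off-diagonal entries of~$A$. Thus $A$
is not a linear combination of $I$ and $\one\one^\top$, and it does not act as a
scalar on $\one^\perp$.

An eigenspace $V$ of $A$ on $\one^\perp$ is therefore a non-zero proper
invariant subspace of $\one^\perp$. If $V$ is irrational,
Theorem~\ref{thm:irrational} applies. Otherwise $V$ contains a non-zero rational
vector, so its eigenvalue is rational and $V$ is defined by rational equations.
Then Theorem~\ref{thm:rational} applies with $W=\one^\perp\cap V^\perp$.
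\end{proof}

\end{document}
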